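# Superlinear Work for Ordered Grouping and Integer Chain Sorting at Very Low Depth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a minibatch of $\mu$ elements from $\{1,\dots,\mu\}$, a sequential algorithm can link every element to the next occurrence of its value in linear time. A parallel algorithm can group equal elements with linear work and $O(\log^*\mu)$ depth if their order is ignored. We prove that keeping the order costs more. Every randomized CRCW PRAM with polylogarithmic word size that computes the links in depth $T$ performs

$$\Omega\!\left(\frac{\mu\log\log\mu}{\log(T+\log\log\mu)}\right)$$

expected work. The same bound holds for chain sorting and padded sorting of $\mu$ integers from $\{1,\dots,\mu^2\}$. It is unconditional and allows an arbitrary instruction set. It is superlinear at every depth $(\log\mu)^{o(1)}$, and at depth $O(\log\log\mu)$ it is within a factor $O(\log\log\log\mu)$ of the classical upper bound for chain sorting. At logarithmic depth it is only linear, as it must be for the word sizes that we allow.

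## Keywords

parallel streaming; integer sorting; stability; CRCW PRAM; lower bounds

## 1. INTRODUCTION

A sequential streaming algorithm sees the occurrences of each value in order, at no cost. A parallel algorithm that receives a whole minibatch has to reconstruct that order. This matters as soon as a summary depends on when elements arrived, as sliding-window summaries do.

Tangwongsan, Tirthapura, and Wu [TTW14] met this obstacle in their work on frequency-based aggregates. Their infinite-window algorithm needs only a histogram of the minibatch, which takes linear work. Their first sliding-window algorithms need the positions of each value in increasing order, which they call its compacted stream segment. They left open how to build all these segments in parallel with linear work. Their work-efficient algorithm builds only some of the segments, and it has larger depth.

The obstacle is an old one in parallel sorting. Integers from a linear range can be sorted with linear work and logarithmic depth [RR89], but not stably, so the algorithm cannot be iterated as in radix sort. For stable sorting and for polynomial ranges, with logarithmic word size and polylogarithmic depth, the best work bound has been $O(\mu\log\log\mu)$ since Bhatt et al. [BDH+91].

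We ask whether order itself has a price. Packing the output into contiguous arrays already requires depth $\Omega(\log\mu/\log\log\mu)$, because it requires counting [BH89]. To separate order from counting, we ask for the segments as linked lists.

—*Next Occurrence*: Given $e_1,\dots,e_\mu\in\{1,\dots,\mu\}$, output for each $i$ the least $j>i$ with $e_j=e_i$, if there is one.

### 1.1 Our Contributions

Our model is the priority CRCW PRAM with words of $(\log\mu)^{O(1)}$ bits and arbitrary local computation. Only memory accesses count as work.

**Theorem 1.1** *Suppose that a randomized algorithm in this model solves Next Occurrence on every input with probability at least $2/3$, in depth at most $T$ and with expected work at most $W$. Then*

$$W=\Omega\!\left(\frac{\mu\log\log\mu}{\log(T+\log\log\mu)}\right).$$

*In particular, linear work requires depth $(\log\mu)^{\Omega(1)}$.*

*Chain sorting* outputs its input as a sorted linked list. *Padded sorting* outputs it in order in an array of linear size that may have gaps.

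**Corollary 1.2** *In the same model, the same bound holds for chain sorting and padded sorting of $\mu$ integers from $\{1,\dots,\mu^2\}$.*

Proof. Chain sorting the keys $(e_i-1)\mu+i$ solves Next Occurrence. A padded array can be linked with linear work and $O(\log\log\mu)$ depth [BSV93]. □

Three comparisons put these bounds in context.

—*Order versus grouping.* Keys from $\{1,\dots,\mu\}$ can be chain sorted, unstably, with linear work and $O(\log^*\mu)$ depth [BH95]. Requiring stability, or squaring the range, raises the depth needed for linear work to $(\log\mu)^{\Omega(1)}$.

—*The classical algorithm.* The range reduction of [BDH+91] chain sorts a polynomial range in $O(\log\log\mu)$ depth and $O(\mu\log\log\mu)$ work. No algorithm of depth $(\log\log\mu)^{O(1)}$ improves this work by more than a factor $O(\log\log\log\mu)$.

—*Long words.* With words of $\Theta(\log^2\mu)$ bits, a polynomial range can be sorted with linear work and $O(\log\mu)$ depth [HS02]. For such words, the depth needed for linear work is therefore $(\log\mu)^{\Theta(1)}$.

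The last comparison also shows the limit of our result. A superlinear bound at logarithmic depth would have to exploit short words, which our proof does not. The question of [TTW14], for contiguous arrays, $O(\log\mu)$-bit words, and polylogarithmic depth, remains open. We also make no claim about approximate frequency estimation itself.

The proof has two parts. We construct inputs with nested clusters of many sizes, and show that a constant fraction of the input records must influence an access at each of these scales. We then show that such accesses cannot be shared on average. The second part is the main difficulty. A word can carry many records, and one access can move all of them, so counting the accesses influenced by each record says nothing by itself about work.

### 1.2 Related Work

Unstable grouping is well understood for randomized algorithms [RR89, BH95, GSSB15, HM26], although its deterministic work complexity is open [GJ26]. Hagerup and Raman [HR92] study padded sorting. Linear-work sorting with long words appears in [AHNR98, HS02]. The packed bucketing of Han [Han01] and of Han and Thorup [HT02] is an example of the sharing that our proof must allow.

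Earlier unconditional PRAM bounds for these problems concern depth. Besides the counting bound [BH89], padded sorting with linearly many processors requires $\Omega(\log^*\mu)$ randomized depth [Mac92] and $\Omega(\log\log\mu)$ deterministic depth [Cha96]. We know of no earlier superlinear work bound at depth $\omega(\log\log\mu)$ in this model. The bounds of Farhadi et al. [FHLS19] concern external memory and assume a network coding conjecture.

Our inputs adapt the hidden-block distributions used for predecessor search [Ajt88, MNSW98, PT06]. Those lower bounds concern queries to a data structure built without knowledge of the queries, whereas a sorting algorithm processes all records together. We control influence with the switching lemma, as in [LMN93, Bop97]. The distinction between robust and fragile pieces in Section 4 is in the spirit of spread set systems [ALWZ21].

## 2. PRELIMINARIES AND NOTATION

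Logarithms are to base 2. Each processor has a constant number of registers, and memory is addressed by words. In one step a processor makes at most one access and changes state by an arbitrary function, which may depend on the input size, the processor, and the step. The writer of least index wins a conflict. A randomized algorithm is a distribution over deterministic ones. At a constant-factor cost, we assume that read steps and write steps alternate, and that the state after a read includes the value read.

In Sections 2–4 we fix a deterministic algorithm with $n$ input cells, $T$ steps, and $P$ processors, where $n$ is large and

$$\log\log n\le T\le(\log n)^{1/60},\qquad P\le nT.$$

We use the parameters

$$L=T^2,\quad M=2^{T^5},\quad K=M^2,\quad F=(2LK)^6,\quad \lambda=T^{12},\quad \Lambda=2^\lambda .$$

**Worlds.** A *record* is a pair $(u,v)$ of a slot $u\in\{1,\dots,n\}$ and a key $v$. A *world* is a set of records with distinct slots. It defines the input in which cell $u$ holds the key in slot $u$, or a blank. We write $X-S$ and $X+S$ for deletion and insertion. A record is *pivotal* for a function in a world if deleting it changes the function's value.

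Fix a distribution on keys and a function that gives each key a *label*. In a *random world*, each slot is independently occupied with probability $1/2$, by an independent random key. We write $a_Q$ for the labels of a tuple $Q$ of records, and $\mathbf E_a$ for an average over the labels of independent random keys.

A *patch* over a world $Z$ is a tuple of records whose slots are distinct and free in $Z$. The *mass at $a$* of a set $\mathcal U$ of patches of length $k$ is

$$\sum_{u}\Pr_v\big[(u,v)\in\mathcal U\mid v\text{ has labels }a\big]\ \le\ n^k,$$

where $u$ ranges over $k$-tuples of distinct free slots. A slot is as likely to be free as occupied. So for a random world $X$ and any $f\ge0$,

$$\mathbf E\sum_{Q}f(X-Q,Q)=\mathbf E\sum_u\mathbf E_v\,f\big(X,(u,v)\big),\tag{1}$$

where $Q$ ranges over $k$-tuples of distinct records of $X$. This is a discrete form of the Mecke formula.

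**Ports.** An *access* $o=(p,\sigma)$ is the read or write of processor $p$ in step $\sigma$. It *survives* in another world if $p$ has the same state there before step $\sigma$.

A *port* $\pi=(A,\sigma,q,j)$ consists of a cell, a step, a modulus $q=q(\pi)\le P$, and a residue. Its value is the least processor $p\equiv j\pmod q$ that accesses $A$ in step $\sigma$, together with its state before that step. The port is *empty* if there is no such processor. Every access is the value of some port. Let $\pi(o)$ be the one with least modulus, and call this modulus $q(o)$.

**Lemma 2.1** *Suppose that $p$ is the least member of a set of processors in its residue class modulo $q$. After at most $D\ge1$ processors are added, $p$ is least in its class modulo some $q'\le q(2D\log P)^2$.*

Proof. For each added $p'$, at most $\log P$ primes divide $p-p'$. One of the first $\lfloor D\log P\rfloor+1$ primes divides none of these differences. Multiply $q$ by that prime, or use the modulus $P$ if it is smaller. □

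A patch $U$ over $Z$ is *attached* to $\pi$ if, in $Z+U$, the port is nonempty and every record of $U$ is pivotal for it. Let $m(Z,\pi,a)$ be the mass at $a$ of the attached patches.

**Bounded influence.** A *probe* $(u,\sigma,q,j)$ has as its value the least processor $p\equiv j\pmod q$, if any, whose state after step $\sigma$ changes when slot $u$ is emptied. Processor states, ports, and probes are called *observables*.

There are $2^{\mathrm{polylog}(n)}$ observables, each of $\mathrm{polylog}(n)$ bits. Each bit has an unbounded fan-in circuit of size $2^{\mathrm{polylog}(n)}$ and depth $O(T)$, by the usual simulation [SV84]: local transitions are DNFs, and selecting the least processor with a given property takes constant depth.

**Lemma 2.2** *Suppose that each input cell is a function of one of at most $n$ independent fair bits. Call a bit relevant to an observable if flipping it changes the observable at some point within Hamming distance $3L$ of the drawn point. With probability at least $1-n^{-\log n}$, every observable has at most $M$ relevant bits.*

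Proof. We use the following standard consequence of the switching lemma [Hås86, LMN93]. There is a constant $c$ such that, for a circuit of size $s$ and depth $d$, leaving each variable free with probability $\gamma=(ck)^{-d}$ and fixing the others uniformly yields a function with a decision tree of depth at most $k$, except with probability $s2^{-k}$.

Consider one output bit and put $\rho=3L$. Fix the nonfree variables to their drawn values. Each relevant variable has a witness of at most $\rho+1$ variables: itself and those flipped to reach the nearby point. If the whole witness is free, the variable is queried on a path that deviates from the drawn point at most $\rho$ times. A tree of depth $k$ queries at most $(k+1)^{\rho+1}$ variables on such paths.

The fraction of witnesses that are entirely free has mean at least $\gamma^{\rho+1}$. It is therefore at least $\gamma^{\rho+1}/2$ with probability at least $\gamma^{\rho+1}/2$. Hence the probability of having more than $2((k+1)/\gamma)^{\rho+1}$ relevant variables is at most $2\gamma^{-\rho-1}s2^{-k}$.

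Take $k$ to be a sufficiently large power of $\log n$. Then $((k+1)/\gamma)^{\rho+1}=2^{O(T^4)}$, and a union bound over all output bits finishes the proof. □

A world $X$ is *tame* if

1. for every observable, at most $M$ records are pivotal for it in some $X-S$ with $|S|\le3L$; and
2. $\mathbf E_a\,m(X,\pi,a)\le2M^k$ for every port $\pi$ and every patch length $k\le L$.

A random world is tame except with probability $2n^{L-\log n}$. To see this, draw keys for all slots first, and apply Lemma 2.2 to the occupancy bits. Its event implies the first property. It also implies that at most $M^k$ patches formed from the drawn keys are attached to $\pi$. Thus $\mathbf E_a\,m\le M^k+n^k\Pr[\text{the event fails}\mid X]$, and Markov's inequality gives the second property.

Untame worlds therefore contribute $o(1)$ to any expected count of $n^{O(L)}$ objects. In particular, by (1), all worlds $X-S$ with $|S|\le L$ are tame with probability $1-o(1)$. A world has at most $PT$ nonempty ports of each modulus, so (1) also gives, for each length $k\le L$,

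$$\mathbf E\sum_\pi q(\pi)^{-2}\,\mathbf E_a\,m(X,\pi,a)\le2PTM^k.\tag{2}$$

A record of $X$ is *quiet* if there are at most $K$ pairs $(p,\sigma)$ such that the record is pivotal for the state of $p$ after step $\sigma$ in some $X-S$ with $|S|\le3L$. In a tame world all but $PTM/K=o(n)$ records are quiet. Deleting $j\le3L$ quiet records changes at most $jK$ states.

A quiet record $x$ is *essential* for an access $o$ of $X$ if $o$ survives in no world $X-S$ where $S$ is a set of at most $L$ quiet records that contains $x$.

**Neighborhoods.** Given a bound on moduli, a world defines a directed graph on processors and cells, in which we identify a record with its input cell. There are arcs

- from a processor to each cell that it accesses, and to each record pivotal for one of its states;
- from a cell to the processor in each of its ports within the bound;
- from input cell $u$ to the processor in each probe of slot $u$ within the bound.

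If $X$ is tame, an observable takes at most $(M+1)^{3L}$ values on the worlds $X-S$ with $|S|\le3L$. With modulus bound $q$, the union of their graphs therefore has out-degree at most $q^22^{T^8}$.

Let $N_j(z;X)$ be the set of nodes within $4T$ arcs of $z$ in the union of the graphs of $X-S$, $|S|\le jL$, with modulus bound $F$. For tame $X$ we have $|N_3(z;X)|=2^{O(T^9)}$.

## 3. TRACING DEPENDENCIES

This section is deterministic. Suppose that several records are essential for one access. We show how to split off a group of them at an earlier access, so that the rest can be located without that group.

A *star* at an access $o$ of $X$ is a pair $(z,Y)$ with $z\notin Y$ and $1\le|Y|\le L$, such that $z$ and all records of $Y$ are essential for $o$.

**Lemma 3.1** *For every star $(z,Y)$ at $o$, there is a nonempty $Q\subseteq Y$ such that $Y-Q\subseteq N_2(z;X-Q)$ and one of the following holds.*

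*(a) $Q$ is a single record whose input cell lies in $N_2(z;X-Q)$.*

*(b) All records of $Q$ are essential for an access $o'$ of an earlier step, with $q(o')\le F$, whose cell lies in $N_2(z;X-Q)$.*

We first study how two changes to the input come to interact. Section 5 will use this analysis again.

### 3.1 First Contact

Let $Q$ be a nonempty set of at most $L$ quiet records of $X$, and let $Z=X-Q$. Let $Z'$ be another world in which the slots of $Q$ are free, and let $X'=Z'+Q$. We call the passage from unprimed to primed worlds the *switch*.

Suppose that at most $D$ processors ever have different states in $Z$ and $Z'$, where $D\ge2LK$. Let $\Delta$ consist of these processors, the cells that they access in $Z$ or $Z'$, and the input cells on which $Z$ and $Z'$ differ.

A state or a cell content *sees $Q$* if it differs between $X$ and $Z$ or between $X'$ and $Z'$. It *sees the switch* if it differs between $X$ and $X'$ or between $Z$ and $Z'$. It is *mixed* if it sees both. An unmixed state that sees $Q$ differs between $X$ and $Z$. An unmixed state that sees the switch belongs to a processor in $\Delta$.

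We follow paths from a start set that contains $\Delta$. The paths use modulus bound $D^6$, and each arc comes from a world $X-S$ with $Q\subseteq S$ and $|S|\le2L$. A *lead at step $\sigma$* is a processor whose state before step $\sigma$ differs between $X$ and $Z$, and which either

- has been reached, or
- in $X$, makes an access of modulus at most $D^3$ to a reached cell in step $\sigma$.

We repeatedly use one observation. If a cell starts with the same content in two worlds and later differs, then some earlier winning writer, in one of the worlds, had different states in the two. Otherwise each winner would make the same write in the other world, and the winners would coincide.

**Lemma 3.2** *If some state after step $\tau$ is mixed, then following at most one arc from $\Delta$ yields the input cell of a record of $Q$, or a lead at a step at most $\tau$.*

Proof. Take an earliest mixed state, say that of $p$ after step $\sigma$. This is a read step. All cell contents below refer to the time just before it.

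A cell whose content sees the switch lies in $\Delta$. Indeed, either it is an input cell changed by the switch, or it had a writer whose state sees the switch. That state is unmixed, so the writer is in $\Delta$ and writes the cell in $Z$ or $Z'$.

Suppose first that the content of some cell $A\in\Delta$ sees $Q$. If $A$ is an input cell of $Q$, we are done. Otherwise, in one of the four worlds, $A$ had a winning writer $p'$ whose state sees $Q$, and hence does not see the switch. Then $p'$ makes the same write in the corresponding unprimed world. Any smaller writer there has a state that sees the switch, so there are at most $D$ of them. By Lemma 2.1 the write has modulus at most $D^3$. If the unprimed world is $X$, then $p'$ is a lead of the second kind. If it is $Z$, one arc reaches $p'$, which is a lead of the first kind.

Now suppose that no cell of $\Delta$ has a content that sees $Q$. We claim that the previous state of $p$ sees $Q$. If not, every cell that $p$ reads in step $\sigma$ in the four worlds lies in $\Delta$: either its previous state sees the switch and $p\in\Delta$, or it reads one common cell whose content sees the switch. Then the new state cannot see $Q$, a contradiction.

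So the previous state of $p$ differs between $X$ and $Z$ and does not see the switch. If $p\in\Delta$, it is a lead. Otherwise its new state differs between $X$ and $X'$, so it reads the same cell $A$ in both and finds different contents. Thus $A\in\Delta$. The content of $A$ does not see $Q$, so it also differs between $Z$ and $Z'$. Every reader of $A$ in step $\sigma$ of $Z$ is therefore in $\Delta$, and $A$ has at most $D+LK$ readers in step $\sigma$ of $X$. By Lemma 2.1, $p$ is a lead of the second kind. □

**Lemma 3.3** *From a lead at step $\sigma$, at most $2T$ further arcs reach either the input cell of a record of $Q$, or the cell of an access $o'$ of $X$ with the following properties.*

- *$q(o')\le D^3$.*
- *$o'$ survives in no $X-S$ with $S$ quiet, $Q\subseteq S$, and $|S|\le2L$.*
- *$o'$ is the lead's own access at step $\sigma$, or it has an earlier step.*

Proof. Suppose that the lead is of the second kind. If its access survives in no such $X-S$, we stop. Otherwise it survives in a world with at most $2LK\le D$ additional processors accessing its cell. Its modulus there is at most $D^6$, so one arc reaches the processor.

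Once the processor is reached, consider the first step after which its states in $X$ and $Z$ differ. In that step it reads the same cell in both worlds and finds different contents. One arc reaches this cell. Either it is an input cell of $Q$, or an earlier winning writer has different states in $X$ and $Z$. A winner has modulus 1, so it gives a new lead at an earlier step. We repeat. □

### 3.2 Splitting a Star

Proof of Lemma 3.1. Call a node *$Q$-findable* if it is within $4T$ arcs of $z$, with modulus bound $F$, using arcs of worlds $X-S$ with $Q\subseteq S$ and $|S|\le2L$. Such a node lies in $N_2(z;X-Q)$, and it is $Q'$-findable for every $Q'\subseteq Q$. Choose a minimal nonempty $Q\subseteq Y$ such that all of $Y-Q$ is $Q$-findable. One exists, because $Y$ qualifies.

Apply Section 3.1 with $Z'=X-Q-z$ and $D=2LK$. Since $z$ is quiet, at most $K$ processors are affected by this switch, and by Lemma 2.1 each is the value of a probe of $z$ within the bound. Hence $\Delta$ is within two arcs of $z$. The state that issues $o$ is mixed, because $z$ and $Q$ are essential for it. Lemmas 3.2 and 3.3 now give two cases.

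If the input cell of some $y\in Q$ is $Q$-findable, then minimality forces $Q=\{y\}$. This is case (a).

Otherwise we obtain an earlier access $o'$ as in Lemma 3.3, on a $Q$-findable cell. Suppose that some $y\in Q$ is not essential for it. Then $o'$ survives in some $X-S$ with $S$ quiet, $y\in S$, and $|S|\le L$. Take a maximal $S'$ with $S\subseteq S'\subseteq S\cup Q$ such that $o'$ survives in $X-S'$, and put $Q'=S'\cap Q$. This set contains $y$, and it is a proper subset of $Q$ by Lemma 3.3.

In $X-S'$, the access $o'$ has modulus at most $D^6=F$. By maximality, every record of $Q-Q'$ is pivotal there for the state that issues $o'$. So these records are two arcs from the cell of $o'$, and all of $Y-Q'$ is $Q'$-findable. This contradicts minimality, so (b) holds. □

## 4. CHARGING RECORDS TO ACCESSES

A *piece* $(Q,o)$ is a nonempty set of at most $L$ records that are essential for $o$. Such a set is attached to $\pi(o)$ over $X-Q$. Define

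$$\mathrm{cost}(Q,o)=\log\frac{n^{|Q|}\,q(o)^2}{m(X-Q,\pi(o),a_Q)}\ \ge\ 2\log q(o).$$

We write $\mathrm{cost}(x,o)$ for a single record, and set it to $\infty$ if $x$ is not essential for $o$.

Low cost means that records with these labels would have influenced the same port from many other slots. For example, a lookup in a table indexed by the label has low cost when few records share that label. An access to a cell determined by the record's slot has cost close to $\log n$.

**Theorem 4.1** *In every world, one can assign each access a scale in $[0,\infty]$ and mark some records, so that a random world has $o(n)$ marked records in expectation and the following holds.*

*Let $T^{14}\le t'\le t\le(\log n)/(4T^6)$. Let $I$ be a set of unmarked records. Suppose that each $x\in I$ has an access $o_x$ with $\mathrm{cost}(x,o_x)\le t$, and that $\mathrm{cost}(x,o)>3t'$ both for $o=o_x$ and for every access $o$ of an earlier step. Then at least $|I|-17n/T$ accesses have scale in $(t',T^4t]$.*

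The scales and marks do not depend on $t$ or $t'$, and all bounds are uniform over key distributions and labelings.

The proof moves the records backward in time while keeping them in pieces of low cost. When many pieces share an access, giving up one record lets all the others move on. No piece can move back forever, so many accesses must be met.

We begin by marking every record if some $X-S$ with $|S|\le L$ is not tame. The next two lemmas add further marks.

### 4.1 Moving a Star Backward

A *density* of length $k$ is a function $g(Z,z,a)\ge0$ of a world $Z$, a record $z\in Z$, and a $k$-tuple of labels, such that for a random world $Z$,

$$\mathbf E\sum_{z\in Z}\mathbf E_a\,g(Z,z,a)\le n .$$

The *price* under $g$ of a star $(z,Y)$, with $Y$ ordered and $|Y|=k$, is $\log\big(n^k/g(X-Y,z,a_Y)\big)$. A low price says that the labels of $Y$ are predictable from $z$ and the rest of the world.

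**Lemma 4.2** *For any fixed collection of $2^{O(L)}$ densities, one can mark $o(n)$ records in expectation so that the following holds. Let $(z,Y)$ be a star at $o$, with $Y$ unmarked, that has price $\beta\le(\log n)/4$ under one of these densities. Then $Y$ can be partitioned into pieces at accesses of earlier steps, with moduli at most $F$, whose total cost is at most $\beta+9\lambda|Y|$.*

Proof. For $j=2,3$, let $B_j(Z,z,a)$ be the mass at $a$ of the patches $U$ with $U\subseteq N_j(z;Z+U)$. For length zero this is 1. By (1) and the bound on $|N_3|$, the function $g^*=B_3/\Lambda$ is a density at every length up to $L$. Add these densities to the collection.

*Marking.* Fix a density $g$ and a division of its label coordinates into a first part and a nonempty second part. Let $\bar g$ be the average of $g$ over the second part.

A *frame* of a tame world $V$ is a triple $(z,R,\pi)$. Here $z\in V$, and $R$ is a tuple of other records of $V$ that lie in $N_2(z;V)$, with the length of the first part. The entry $\pi$ is either a port of modulus at most $F$ at a cell of $N_2(z;V)$, or an input cell in $N_2(z;V)$. The patches attached to an input cell are defined to be the single records in its slot, so their mass is at most 1. Each $z$ has $2^{O(T^{11})}\le\Lambda/(2M^L)$ frames.

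Consider a tuple $Q$ of records of $X$, with the length of the second part, and a frame $(z,R,\pi)$ of $V=X-Q$ such that $Q$ is attached to $\pi$. Write $Z=V-R$. If $g(Z,z,a_R,a_Q)>0$, mark the records of $Q$ unless both of the following hold:

$$B_2(Z,z,a_R)\ \ge\ \Lambda^{-3}\,\bar g(Z,z,a_R),\tag{3}$$

$$m(V,\pi,a_Q)\ \ge\ \Lambda^{-3}\,\frac{g(Z,z,a_R,a_Q)}{\bar g(Z,z,a_R)}.\tag{4}$$

To count failures of (4), apply (1) to $Q$. For a fixed frame, the quotient in (4) has mean 1 over $a_Q$, so the failing patches have average mass at most $\Lambda^{-3}$. There are at most $n\Lambda$ frames. The expected number of failures is thus at most $n/\Lambda^2$.

To count failures of (3), again apply (1) to $Q$. By tameness, each frame has attached patches of average mass at most $2M^L$. So the count is at most $\Lambda$ times the expected number of pairs $(z,R)$ in a random world $V$ that have $R\subseteq N_2(z;V)$ and violate (3). Applying (1) to $R$ bounds that number by

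$$\mathbf E\sum_{z\in Z}\mathbf E_a\big[B_2\cdot\mathbf 1_{\{B_2<\Lambda^{-3}\bar g\}}\big]\le n/\Lambda^3 .$$

Over all densities and divisions, we mark $2^{O(L)}n/\Lambda^2=o(n)$ records in expectation.

*Partitioning.* We use induction on $|Y|$, under the weaker assumption $\beta\le(\log n)/2-9\lambda|Y|$. Take $Q$ from Lemma 3.1, and put $R=Y-Q$ and $Z=X-Y$. Let $\pi$ be the input cell in case (a) and $\pi(o')$ in case (b). Then $(z,R,\pi)$ is a frame of $X-Q$, and $Q$ is unmarked. Multiplying (3) and (4) gives

$$\log\frac{n^{|R|}}{B_2(Z,z,a_R)}+\log\frac{n^{|Q|}}{m(X-Q,\pi,a_Q)}\ \le\ \beta+6\lambda.\tag{5}$$

Both terms are nonnegative. In case (a) the second is at least $\log n$, which is impossible. Hence $(Q,o')$ is a piece, and its cost exceeds the second term by at most $2\log F\le\lambda$. If $R$ is empty, we are done.

Otherwise we put $Q$ back into the world. Any patch counted by $B_2(Z,z,a_R)$ that avoids the slots of $Q$ is counted by $B_3(Z+Q,z,a_R)$, since $Q$ can be added to each deleted set. The patches that meet those slots have mass at most $L^2n^{|R|-1}$. By (5), this is at most half of $B_2(Z,z,a_R)$.

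The price of the star $(z,R)$ under $g^*$ therefore exceeds the first term of (5) by at most $\lambda+1$. This price and $\mathrm{cost}(Q,o')$ sum to at most $\beta+9\lambda$, and the induction hypothesis applies to $(z,R)$. □

We also need to drop records from a piece.

**Lemma 4.3** *One can mark $o(n)$ records in expectation so that, for every unmarked piece $(Q,o)$ and every nonempty $Q'\subseteq Q$,*

$$\mathrm{cost}(Q',o)\le\mathrm{cost}(Q,o)+2\log q(o)+2\lambda .$$

Proof. Consider a tuple $Q$ of at most $L$ records attached to a port $\pi$ over $Z=X-Q$, divided into $Q'$ and $Q''$. Mark $Q$ if

$$m(Z+Q'',\pi,a_{Q'})<\frac{m(Z,\pi,a_Q)}{n^{|Q''|}\,q(\pi)^2\Lambda^2}.$$

Unmarked pieces then satisfy the lemma. Note that $Q'$ is attached to $\pi$ over $Z+Q''$. Apply (1), summing first over $Q'$ and then over the at most $n^{|Q''|}$ slot tuples for $Q''$. By (2), the expected number of marked tuples is at most $2PTM^L/\Lambda^2$ for each length and division. □

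### 4.2 Forming Stars from Pieces

Let $(Q,o)$ be a piece, and write $Z=X-Q$ and $\pi=\pi(o)$. A record $z\in Z$ *disturbs* a patch $U$ attached to $\pi$ if it is pivotal for $\pi$ in some $Z+U-S$ with $|S|\le2L$. The piece is *fragile* if some $z\notin Q$ that is essential for $o$ disturbs at least a $1/(2L)$ fraction of the mass $m(Z,\pi,a_Q)$. Otherwise it is *robust*.

A fragile piece already has a record that can serve as the center of a star. Robust pieces can be combined around one of their own records.

**Lemma 4.4** *There is a fixed collection of $2^{O(L)}$ densities with the following properties.*

*(a) For every fragile piece $(Q,o)$, some star $(z,Q)$ at $o$ has price at most $\mathrm{cost}(Q,o)+2\lambda$.*

*(b) Let $Q_1,\dots,Q_b$ be disjoint robust pieces at $o$ with between $2$ and $L$ records in total, and let $z\in Q_1$. Then the star $(z,\bigcup_jQ_j-z)$ has price at most $\sum_j\mathrm{cost}(Q_j,o)+2\lambda$.*

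Proof. For (a), let $m_z(Z,\pi,a)$ be the mass at $a$ of the attached patches that $z$ disturbs. Put

$$g(Z,z,a)=\Lambda^{-1}\sum_\pi q(\pi)^{-2}\,m_z(Z,\pi,a).$$

As in (2), the expected total of $g$ is at most $2PTM^{L+1}/\Lambda\le n$, so $g$ is a density. For a record $z$ that witnesses fragility, the price is at most $\mathrm{cost}(Q,o)+\lambda+\log(2L)$.

For (b), we define one density for each sequence of piece sizes. Prepend the label of $z$ to $a$, and cut the result into tuples $a_1,\dots,a_b$ of these sizes. If $Z-z$ is tame, put

$$g(Z,z,a)=\frac1{n\Lambda}\sum_\pi q(\pi)^{-2}\prod_{j=1}^b m(Z-z,\pi,a_j),$$

and otherwise put $g=0$. Apply (1) to $z$. The averages over $a_1,\dots,a_b$ then factor. Bound all but one factor by tameness, and the remaining sum by (2). The expected total is at most $(2M)^L\cdot2PTM^L/\Lambda\le n$, so $g$ is a density.

At our star, $Z-z$ is the world with all the pieces deleted. By robustness, at least half of the mass $m(X-Q_j,\pi(o),a_{Q_j})$ is disturbed by no record of the other pieces. For such a patch $U$, deleting those records changes the port neither in the presence of $U$ nor in the presence of $U$ minus one record. So $U$ stays attached, and each factor for $\pi(o)$ keeps at least half its value. The price is at most $\sum_j\mathrm{cost}(Q_j,o)+\lambda+b$. □

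### 4.3 The Backward Sweep

Proof of Theorem 4.1. Use the marks of Lemmas 4.2 and 4.3, with the densities of Lemma 4.4. The *scale* of an access is the least cost of an unmarked robust piece at that access with at most $L/2$ records. It is $\infty$ if there is none.

We maintain disjoint *live* pieces of at most $L/2$ records each, starting with $(\{x\},o_x)$ for $x\in I$. We process the steps from last to first. At an access $o$, we do the following.

1. Discard each live piece of cost greater than $T^4t$.
2. Replace each remaining fragile piece by earlier pieces, using Lemmas 4.4(a) and 4.2.
3. Pack the remaining robust pieces into groups of at most $L/2$ records, so that all but at most one group have more than $L/4$ records. Greedy merging achieves this.
4. If the scale of $o$ exceeds $t'$, give up one record $z$ from each group. Replace the rest of the group, if any, by earlier pieces, using Lemmas 4.4(b) and 4.2.
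5. If the scale of $o$ is at most $t'$, let $Q_0$ be a piece that attains it. Combine each group with $Q_0$, choosing $z\in Q_0$, and apply Lemmas 4.4(b) and 4.2. Then drop the records of $Q_0$ from the resulting pieces by Lemma 4.3.

Rule 5 requires $Q_0$ to be disjoint from the group. By Lemma 4.3, every $x\in Q_0$ has $\mathrm{cost}(x,o)\le2t'+2\lambda\le3t'$. A live record $x$ is always at $o_x$ or at an earlier step, where its cost exceeds $3t'$. So the sets are disjoint. All prices that arise are at most $LT^4t\le(\log n)/4$, as Lemma 4.2 requires.

Since $\lambda L\le t'\le t$, one step increases the total cost by at most $12t$ per live record. The initial cost and all increases sum to at most $13Tnt$. Costs are nonnegative, so Rule 1 discards at most $13n/T^3$ pieces, which contain at most $13n/T$ records. Groups of more than $L/4$ records give up at most $4n/L$ records per step, and so at most $4n/T$ in all.

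Pieces always move to earlier steps, so none remains at the end. At least $|I|-17n/T$ records were therefore given up by small groups under Rule 4, at most one per access. Each such access has scale above $t'$. It also held a live robust piece of cost at most $T^4t$, so its scale is at most $T^4t$. □

## 5. THE LOWER BOUND

We now construct inputs on which Theorem 4.1 applies to many disjoint ranges of scales.

Take an algorithm as in Theorem 1.1, and let $n$ be the largest power of two with $11n\le\mu$. Increase $T$ to cover the normalization in Section 2 and the constant number of extra steps below, and so that $T\ge\log\log n$. Writing the output takes $\Omega(n)$ work, so the theorem is trivial if $T>(\log n)^{1/60}$. It is also trivial if $W>nT/8$. We assume that neither holds.

### 5.1 Nested Clusters

Let $r$ be the largest integer with $T^{24+7r}\le\log n$, so that $r=\Omega(\log\log n/\log T)$. Put

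$$t_i=T^{15+7(r-i)}\qquad(0\le i\le r).$$

We define a random *law* of level $i$, which is a distribution on strings of $\ell_i$ bits. The law of level $r$ is uniform, with $\ell_r=3t_r$.

For $i<r$, choose an independent law of level $i+1$ for each *name* of $t_i-t_{i+1}$ bits. A *block* is a uniform name followed by a sample from that name's law. A fair coin then chooses between two kinds of law.

- An *early* law outputs a block followed by equally many fresh uniform bits, called padding.
- A *late* law outputs a fixed string followed by a block of the same length. The fixed string is uniform and is chosen once, as part of the law.

Thus $\ell_i=2(t_i-t_{i+1}+\ell_{i+1})$, and $2t_i\le\ell_i\le3t_i$. By induction, a sample from a random law is uniform, even conditioned on the kind of the law.

Let $\theta$ consist of independent laws of level 0, one for each integer $c$ with $0\le c<n/2^{t_0}$. A key is a uniform $c$ followed by a sample from its law. The value $c$ and the first $i$ names specify the key's *cluster of level $i$*, which has probability $2^{t_i}/n$. The substring drawn from that cluster's law is its *level-$i$ string*. Its *label* is its cluster of level $r$. Among the possible keys, those with a given label are consecutive in lexicographic order.

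Draw $\theta$ and a uniform slot. Then draw a random world $X$ conditioned on that slot being occupied. Call its record $x$, and let $Z=X-x$. The expected number of records with a given property in an unconditioned world is $n/2$ times the probability that $x$ has it. Given $\theta$, each of $X$ and $Z$ is within $o(1)$ of a random world in total variation, and has probability density at most 2 relative to it.

**Lemma 5.1** *There is a deterministic algorithm with $T$ steps, at most $nT$ processors, and expected work at most $4W+O(n)$ on the unconditioned input, with the following property. With probability at least $1/3$, the processor assigned to the slot of $x$ ends by reading another record with the label of $x$. Its final state includes that record and the content of its own input cell.*

Proof. Form an array of length $\mu$, filled with a dummy symbol. A record with key $(c,s)$ writes a symbol for $c$, together with its slot number, at position $10\cdot2^{t_0}c+s$. Run Next Occurrence on the symbols. Each record follows the link from its position and reads the input cell of the slot that it finds.

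With probability $1-o(1)$, the records with the label of $x$ have distinct level-$r$ strings, and $x$ is not the largest of them. Let $y$ be the next one. If no record with a different $c$ writes to the position of $x$ or $y$, the correct link leads from $x$ to $y$.

The laws for other values of $c$ are independent and are uniform on average. The expected number of their records at a given position is therefore at most

$$\left(\frac{2^{\ell_0}}{10\cdot2^{t_0}}+1\right)\left(\tfrac12+o(1)\right)2^{t_0-\ell_0}=\tfrac1{20}+o(1).$$

By Markov's inequality, we can fix the algorithm's coins so that its error on our distribution is at most $1/2$ and its expected work is at most $4W$. The success probability is then at least $1/2-1/10-o(1)$.

A processor's first access does not depend on the input. So at most $4W+O(n)\le nT$ processors ever access memory, and we discard the others. □

We apply Sections 2–4 to this algorithm, separately for each $\theta$.

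### 5.2 Switching One Cluster

Fix a level $i$. Let $C$ be the level-$i$ cluster of $x$, and let $s$ be its level-$i$ string.

For $i<r$, obtain $\theta'$ by replacing the law of $C$ with a law of the opposite kind. Draw the new law from the posterior distribution given its kind and given that it produced the sample $s$. For $i=r$, let $\theta'=\theta$. Obtain $Z'$ from $Z$ by redrawing, according to $\theta'$, the level-$i$ strings of the records in $C$. Put $X'=Z'+x$.

The string $s$ is independent of the kind of its law. Hence exchanging $(\theta,Z)$ with $(\theta',Z')$ preserves the joint distribution. Costs in $X'$ are computed with respect to $\theta'$. Call an access *fine* in a world if $x$ has cost at most $t_i/4$ at that access.

**Lemma 5.2** *With probability $1-o(1)$, uniformly in $i$, the following statements hold, where "mixed" refers to $Q=\{x\}$.*

*(a) If a state after step $\sigma$ is mixed, then $x$ has cost at most $T^2t_i$ at an access of $X$ whose step is at most $\sigma$.*

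*(b) If $o'$ is fine in $X'$, then $x$ has cost at most $T^2t_i$ at an access of $X$ that either has an earlier step than $o'$, or has the same step and cell.*

*(c) If $i<r$, no fine access of $X$ has the same step and cell as a fine access of $X'$.*

Proof. With probability $1-o(1)$, the record $x$ is quiet, the worlds $Z$ and $Z'$ are tame and have at least $n/3$ free slots, and $C$ has at most $2^{t_i}$ records.

*The switch affects few processors.* First suppose that the new law of $C$ is independent of the old one. For every cluster of level $i$, draw two independent versions of its law and of its records' level-$i$ strings, and let a fair bit select one. The switch flips one of these bits, chosen uniformly. By Lemma 2.2, the expected number of affected processors is at most $(PTM+1)2^{t_i}/n\le2^{2t_i}$.

Conditioning on a free slot for $x$ increases this by a factor of at most 2. The actual posterior has density at most $2^{\ell_i+1}$ relative to an independent law. So the actual expectation is at most $2^{5t_i+2}$. With probability $1-o(1)$, Section 3.1 applies with $D=2^{6t_i}$.

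*Few ports can be fine.* Let $H$ be the set of ports with

$$m(Z,\pi,a_x)\ge n\,q(\pi)^2\,2^{-t_i/4},$$

and define $H'$ in the same way for $\theta'$ and $Z'$. These sets contain the ports of all fine accesses of $X$ and $X'$, respectively. Their moduli are at most $2^{t_i/8}$. By (2), their expected sizes are at most $4T^2M2^{t_i/4}$. So both have size at most $2^{t_i/3}$ with probability $1-o(1)$.

*Reachable accesses have low cost.* Start from $\Delta$ and the cells of $H'$. Follow up to $4T$ arcs, with modulus bound $D^6$, in the worlds $Z-S$ with $|S|\le2L$. Call the resulting set $\mathcal N$. By the out-degree bound, there is a number $h=O(Tt_i)$ such that $|\mathcal N|\le2^h$ and $D^3\le2^h$.

Given $(\theta,Z,C,s)$, the set $\mathcal N$ is independent of the slot of $x$ and of its padding outside $s$. The slot is uniform among the free slots, and $2^h=n^{o(1)}$. So, with probability $1-o(1)$, the input cell of $x$ is not in $\mathcal N$.

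At most $T2^{3h}$ ports with modulus at most $2^h$ lie at cells of $\mathcal N$. For each of them, let $\alpha_\pi$ be the probability that $x$ is attached to it over $Z$, given $(\theta,Z,C,s)$. The probability that $x$ is attached to one with $\alpha_\pi<2^{-4h}$ is at most $T2^{-h}=o(1)$.

Given the label of $x$, its level-$i$ string is uniform on a set of at most $2^{\ell_i}$ strings. So any port with $\alpha_\pi\ge2^{-4h}$ has

$$m(Z,\pi,a_x)\ge(n/3)\,2^{-\ell_i-4h}.$$

Consequently, if $x$ is essential for an access of modulus at most $D^3$ on a cell of $\mathcal N$, its cost there is at most $6h+\ell_i+2\le T^2t_i$.

*Part (a).* Lemmas 3.2 and 3.3 give exactly such an access, since the input cell of $x$ cannot be reached.

*Part (b).* Let $o'=(p,\sigma)$. If a state before step $\sigma$ is mixed, apply (a). Otherwise the state that issues $o'$ sees $x$ and does not see the switch. So $p$ makes the same access in $X$, from a state that differs between $X$ and $Z$. Any processor that accesses this cell in step $\sigma$ of $X$ but not of $X'$ is in $\Delta$. By Lemma 2.1, the modulus of the access in $X$ is at most $2^{t_i/8}(2D\log P)^2\le D^3$. Its cell is in the start set, so $p$ is a lead. Lemma 3.3 gives the required access.

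*Part (c).* By symmetry, assume that the law of $C$ is early in $\theta$ and late in $\theta'$. Condition on $(\theta,\theta',Z,Z',C)$. The probability of $s$ is proportional to the product of its probabilities under the two laws. The late law fixes the first half of $s$, and the early law is uniform on the second half. Thus $s$ is distributed according to the late law. The label of $x$ under $\theta$ depends only on $C$ and the first half of $s$, so $H$ is fixed.

At most $2^{t_i/3+t_i/4}$ ports of modulus at most $2^{t_i/8}$ share a step and cell with a port of $H$. The record $x$ has a uniform free slot and a key drawn from $\theta'$ conditioned on $C$. By tameness of $Z'$, it is attached over $Z'$ to any given port with probability at most

$$\frac{n}{2^{t_i}}\cdot\frac{2M}{n/3}=6M\,2^{-t_i}.$$

A union bound proves (c). □

### 5.3 Summing over the Levels

Proof of Theorem 1.1. First use the switch at level $r$. With probability $1-o(1)$, every redrawn key changes. If the algorithm succeeds for $x$ in the sense of Lemma 5.1, the final state of its processor is then mixed, because it contains both the key of $x$ and a record changed by the switch. By Lemma 5.2(a), with probability at least $1/3-o(1)$, the record $x$ has an access of cost at most $T^2t_r$. Such an access is fine at every level $i<r$.

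Now fix $i<r$. Let $\sigma$ and $\sigma'$ be the first steps with a fine access in $X$ and $X'$, respectively, or $\infty$ if there is none. By the symmetry of the switch,

$$\Pr[\sigma'\le\sigma\text{ and }\sigma'<\infty]\ge\tfrac16-o(1).$$

On this event, apply Lemma 5.2(b) to a fine access of $X'$ at step $\sigma'$. It gives an access $o_x$ of $X$ with $\mathrm{cost}(x,o_x)\le T^2t_i$, at a step no later than $\sigma$. No access of an earlier step is fine in $X$. Nor is $o_x$ itself fine: either it precedes step $\sigma$, or Lemma 5.2(c) applies.

Let $I_i$ be the set of unmarked records that have such an access. In an unconditioned world,

$$\mathbf E|I_i|\ge\left(\tfrac1{12}-o(1)\right)n.$$

Apply Theorem 4.1 with $t=T^2t_i$ and $t'=t_i/12$. The choice of $r$ ensures that these values are admissible. In expectation, at least $(1/12-o(1))n$ accesses have scale in

$$(t_i/12,\ T^6t_i].$$

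These intervals are disjoint, because $T^6t_{i+1}=t_i/T\le t_i/12$. Summing over $i<r$ gives

$$4W+O(n)\ge\left(\tfrac1{12}-o(1)\right)nr.$$

Since also $W=\Omega(n)$, we conclude that $W=\Omega(nr)$. In terms of $\mu$ and the original depth, this is the stated bound. □

## 6. CONCLUSION

On a CRCW PRAM with polylogarithmic word size, ordering the occurrences of each value in a minibatch requires superlinear work at every depth $(\log\mu)^{o(1)}$, although grouping them does not. The same lower bound holds for chain sorting and padded sorting of a quadratic range.

Two questions remain. The factor $\log(T+\log\log\mu)$ comes from the spacing between our scales, and we do not know whether it can be removed for depths up to a small power of $\log\mu$. With $O(\log\mu)$-bit words, it is still open whether stable sorting admits linear work and polylogarithmic depth.
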